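# HALPERN-TYPE ALGORITHMS FOR SPLIT VARIATIONAL INEQUALITIES AND FEASIBILITY PROBLEMS WITH LOGARITHMIC DEPENDENCE ON THE NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Halpern iteration for a consistent system of $N\ge2$ split fixed point constraints given by firmly nonexpansive mappings in Hilbert spaces. It evaluates each mapping once per sweep and converges strongly to the solution nearest to the starting point. If $R$ is the distance to that solution, the largest of the $N$ normalized residuals after $n$ sweeps is $O(R/\sqrt n+R\log N/n)$. For convex feasibility problems it is $O(R\log N/n)$. Both bounds, capped at $R$, are optimal up to absolute constants among algorithms whose coefficients are prescribed in advance and which visit the constraints in a fixed cyclic order. The logarithm is necessary even for lines in the plane. For one such sweep of projections, the best constant in the Fejér inequality is exactly the squared norm of triangular truncation on $N\times N$ matrices. For monotone Lipschitz split variational inequalities, an explicit version satisfies the first bound with $O(\log(Nn))$ evaluations of each operator in the $n$th sweep.

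**Keywords.** Convex feasibility; Halpern iteration; Optimal rates; Split variational inequalities; Strong convergence; Triangular truncation.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15, 90C25.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_N$, $N\ge2$, be real Hilbert spaces, and let $A_i:H\to H_i$ be bounded linear maps. We assume throughout that $\|A_i\|\le1$. This is arranged by rescaling the inner product of $H_i$, for which an upper bound on the norm is enough. Let $M_i\subset H_i$ be nonempty, closed and convex, and let $B_i:M_i\to H_i$. The common solution problem for split variational inequalities (CSSVIP) asks for $x\in H$ with
$$A_ix\in VI(M_i,B_i):=\{y\in M_i:\langle B_iy,y'-y\rangle\ge0\ \ \forall y'\in M_i\},\qquad i=1,\dots,N.\tag{1.1}$$
When the $B_i$ are monotone and Lipschitz, their resolvents turn (1.1) into a generalized split feasibility problem (GSFP),
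$$A_ix\in F(U_i),\qquad i=1,\dots,N,\tag{1.2}$$
where $U_i:H_i\to H_i$ is firmly nonexpansive and $F(U_i)$ is its fixed point set. If $A_i=I$ and $U_i$ is the projection $P_{C_i}$ onto a closed convex set, then (1.2) is the convex feasibility problem (CFP). In each case we write $\mathcal D$ for the solution set, $v$ for the starting point, and $R=d(v,\mathcal D)$.

Split feasibility problems were introduced in 1994 by Censor and Elfving [7]. Split variational inequalities are due to Censor, Gibali and Reich [8], and common solutions of variational inequalities were studied in [9]. In 2019, Chidume and Nnakwe [10] proposed the hybrid method
$$\begin{cases}K_n=\{z:\|t_n^i-z\|\le\|v_n-z\|\ \text{ for all } i\},\\ W_n=\{z:\langle z-v_n,v-v_n\rangle\le0\},\\ v_{n+1}=P_{K_n\cap W_n}v,\qquad v_1=v.\end{cases}\tag{1.3}$$
Here $t_n^i$ is obtained from $v_n$ by a step for a split constraint followed by an extragradient step [14]. Their result is as follows.

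**Theorem 1.1.** ([10, Theorem 3.1]) *Consider finitely many monotone Lipschitz variational inequalities in $H$, paired with nonexpansive fixed point constraints on the image under a bounded linear map. If $\mathcal D\neq\emptyset$ and the step sizes are small enough, then (1.3) converges strongly to $P_{\mathcal D}v$.*

They end their paper with the remark that Halpern-type techniques cannot be used in place of the hybrid step. Convergence alone is not the obstacle, since Halpern's iteration [12] can be combined with extragradient steps [15]. But the hybrid step does have a quantitative advantage. From (1.3) one reads off $\|v_n-t_n^i\|\le2\|v_{n+1}-v_n\|$ and $\sum_n\|v_{n+1}-v_n\|^2\le R^2$, so that
$$\min_{k\le n}\max_i\|v_k-t_k^i\|\le 2R/\sqrt n,\tag{1.4}$$
however many constraints there are. The price is a quadratic program in every iteration.

The familiar methods with prescribed coefficients lose a power of $N$ in the largest residual. The standard estimate for Halpern's iteration on the mean of the mappings is $O(R\sqrt{N/n})$. For the CFP, the accelerated gradient method [18] on the mean squared distance gives $O(R\sqrt N/n)$. The Fejér inequalities for products and convex combinations lose a factor of order $N$; see [2, 6] and Example 5.1. This raises the question of how well any method with prescribed coefficients can do.

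We answer it for methods that visit the constraints in a fixed cyclic order (Definition 2.1). Up to absolute constants, the best worst-case residual after $n$ sweeps is
$$R\min\Big\{1,\frac{\ln N}{n}\Big\}\ \text{ for projections},\qquad R\min\Big\{1,\frac1{\sqrt n}+\frac{\ln N}{n}\Big\}\ \text{ for firmly nonexpansive mappings}.\tag{1.5}$$
The bound $R$ is attained by $v$ itself. The other bounds are attained, at every iterate, by a Halpern iteration that converges strongly to $P_{\mathcal D}v$. It uses $O(N)$ vector operations per sweep and needs no inner products or subproblems beyond the given mappings. Once $n\ge\ln^2N$, it has the order of (1.4). We also find the exact constant for one sweep of projections, which is asymptotic to $\pi^{-2}\ln^2N$.

Several ingredients are known. Our sweep is a Peaceman–Rachford operator of the kind studied in frugal and graph-based resolvent splitting [4, 17, 22]. Acceleration of splitting operators appears in [13]. The dyadic decomposition goes back to Rademacher and Menshov. Triangular truncation was used by Oswald and Zhou [20] to bound the ordinary Kaczmarz method. To our knowledge, the choice of graph, the resulting residual estimates, the matching lower bound in $N$ and the exact constant are new. Methods with adaptive coefficients or random sampling, such as [5, 23], lie outside the class covered by our lower bounds.

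Section 2 contains definitions and lemmas. Section 3 gives the algorithms and the lower bounds. Section 4 treats equilibrium problems, optimization and linear equations. Section 5 gives an example and a discussion.

## 2. PRELIMINARIES

A mapping $T:H\to H$ is firmly nonexpansive if $\langle x-x',Tx-Tx'\rangle\ge\|Tx-Tx'\|^2$ for all $x,x'$. In that case $I-T$ is also firmly nonexpansive. If $W$ is nonexpansive, then $(I+W)/2$ is firmly nonexpansive and has the same fixed points. Thus (1.2) includes nonexpansive constraints.

**Lemma 2.1.** (Wittmann [24], Lieder [16]) *Let $\mathcal S$ be a nonexpansive mapping of a Hilbert space into itself, and let $Z\in F(\mathcal S)$. Put $X_1=V$ and $X_{n+1}=\frac1{n+1}V+\frac n{n+1}\mathcal SX_n$. Then $X_n\to P_{F(\mathcal S)}V$ strongly, and*
$$\|X_n-Z\|\le\|V-Z\|,\qquad\|X_n-\mathcal SX_n\|\le\frac2n\|V-Z\|.$$

**Lemma 2.2.** ([3, Theorem 6.2.4]) *If an entire function $f$ of exponential type at most $\sigma$ satisfies $|f|\le M$ on $\mathbb R$, then $|f(s)|\le M\exp(\sigma|\operatorname{Im}s|)$ on $\mathbb C$.*

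**Definition 2.1.** A *prescribed scheme with $n$ sweeps* is an array of real numbers $h_{kj}$, $1\le j<k\le nN+1$. Given $v$ and mappings $T_1,\dots,T_N$, it forms
$$x_k=v+\sum_{j<k}h_{kj}\,(T_{[j]}x_j-x_j),\qquad k=1,\dots,nN+1,$$
where $[j]\in\{1,\dots,N\}$ is congruent to $j$ modulo $N$. Its output is $x_{nN+1}$.

Every point may therefore be an arbitrary affine combination of all earlier points and values, provided that the coefficients do not depend on the data. This covers cyclic, simultaneous and product-space Douglas–Rachford methods, with any prescribed relaxation, inertia, anchoring or averaging.

**Definition 2.2.** A *chain of size $\tau$* is a family of unit vectors $\xi_0,\dots,\xi_N$ in a finite-dimensional Euclidean space $E$ for which there are $a_1,\dots,a_N\in E$ with
$$|a_i|\le\tau,\qquad\langle a_i,\xi_k\rangle=\begin{cases}1,&k<i,\\0,&k\ge i.\end{cases}\tag{2.1}$$
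We put $\xi_{-1}=\xi_N$ and $d_k=\xi_k-\xi_{k-1}$ for $0\le k\le N$. The least size of a chain is denoted by $\tau_N$.

By (2.1),
$$\langle a_i,d_0\rangle=1,\qquad\langle a_i,d_k\rangle=-\delta_{ik}\quad(1\le k\le N).\tag{2.2}$$
In particular $d_k\ne0$.

**Remark 2.1.** The least size is attained, by compactness. Vectors of norm at most one satisfying (2.1), with $\xi_N=0$, can be lengthened to unit vectors in a new orthogonal direction. Hence $\tau_N$ is the factorization norm of the $N\times N$ triangular matrix of ones. By the factorization theorem for Schur multipliers [21, Chapter 8], it equals the norm of triangular truncation on $N\times N$ matrices with the operator norm. By [1], $\tau_N/\ln N\to1/\pi$.

We work in the Hilbert space $E\otimes H$. For $X\in E\otimes H$ and $a\in E$, define $X[a]\in H$ by linearity from $(\zeta\otimes u)[a]=\langle\zeta,a\rangle u$. Then $\langle X,a\otimes u\rangle=\langle X[a],u\rangle$ and $\|X[a]\|\le|a|\,\|X\|$. Also $\|X\|^2=\sum_s\|X[f_s]\|^2$ for every orthonormal basis $(f_s)$ of $E$.

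**Lemma 2.3.** *Fix a chain. Let $T_1,\dots,T_N$ be firmly nonexpansive on $H$, and let $T_0=I$. Define $\Phi_k$ on $E\otimes H$ by*
$$x_k=-\frac{2X[d_k]}{|d_k|^2},\qquad y_k=T_kx_k,\qquad\Phi_kX=X+d_k\otimes y_k.\tag{2.3}$$

(1) *Adding $\xi_{k-1}\otimes u$ to $X$ adds $u$ to $x_k$.*

(2) *$\Phi_k$ is nonexpansive.*

(3) *If $z\in F(T_k)$, then $\Phi_k(\xi_{k-1}\otimes z)=\xi_k\otimes z$, and*
$$\|X-\xi_{k-1}\otimes z\|^2-\|\Phi_kX-\xi_k\otimes z\|^2=|d_k|^2\langle x_k-y_k,y_k-z\rangle\ge0.$$

*Proof.* Since $|\xi_{k-1}+d_k|=|\xi_{k-1}|$, we have $2\langle\xi_{k-1},d_k\rangle=-|d_k|^2$. This gives (1). If a second state $X'$ produces $x_k',y_k'$, expansion of the square gives
$$\|X-X'\|^2-\|\Phi_kX-\Phi_kX'\|^2=|d_k|^2\big(\langle x_k-x_k',y_k-y_k'\rangle-\|y_k-y_k'\|^2\big)\ge0.$$
This proves (2). For (3), take $X'=\xi_{k-1}\otimes z$, so that $x_k'=y_k'=z$. $\square$

**Remark 2.2.** Suppose that $X=\xi_{k-1}\otimes v+\sum_j\zeta_j\otimes s_j$, where the $s_j$ are previously computed increments $Tx-x$ and the $\zeta_j\in E$ do not depend on the data. By (1), $x_k-v$ is a prescribed combination of the $s_j$. Moreover, $\Phi_kX$ has the same form, with $\xi_k$ in place of $\xi_{k-1}$. It follows that the algorithms of Theorems 3.1 and 3.4 are prescribed schemes.

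We now describe the chain used in our algorithms. Put $\ell=1+\lfloor\log_2N\rfloor$. For $0\le m<\ell$, let $\Gamma_m$ be the directed cycle
$$0\to2^m\to2\cdot2^m\to\dots\to\lfloor N/2^m\rfloor2^m\to0.$$
Let $\omega_0=\frac12+\frac1{2\ell}$, and let $\omega_m=\frac1{2\ell}$ for $m\ge1$. Give each edge $e$ of $\Gamma_m$ the weight $\omega(e)=\omega_m$. The disjoint union $\mathcal E$ of these edge sets has at most $2N+\ell$ elements. Equip $E=\mathbb R^{\mathcal E}$ with the inner product $\langle a,b\rangle=\sum_e\omega(e)a_eb_e$. For each $m$ select the edge of $\Gamma_m$ leaving the vertex $2^m\lfloor k/2^m\rfloor$, and let $\xi_k$ be the indicator of these $\ell$ edges. We call $(\xi_k)$ the *dyadic chain*.

**Lemma 2.4.** *The dyadic chain is a chain of size $\sqrt2\,\ell$. Moreover, $|d_0|^2=2$ and $|d_k|^2\ge1$ for all $k$.*

*Proof.* We have $|\xi_k|^2=\sum_m\omega_m=1$. The vector $d_k$ equals $1$ on the edges leaving $k$, $-1$ on those entering $k$, and $0$ elsewhere. So $|d_k|^2=2\mu_k$, where $\mu_k$ is the sum of the $\omega_m$ over the cycles through $k$. Here $\mu_0=1$ and $\mu_k\ge\omega_0\ge\frac12$.

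Add the powers of two in the binary expansion of $i$, largest first. This gives an increasing path from $0$ to $i$ with at most one edge in each $\Gamma_m$. Let $a_i$ equal $1/\omega(e)$ on this path and $0$ elsewhere. Then $|a_i|^2\le2\ell^2$. An edge $j\to j'$ of the path lies in the support of $\xi_k$ exactly when $j\le k<j'$. This gives (2.1). $\square$

## 3. MAIN RESULTS

### 3.1. A Halpern method for the generalized split feasibility problem (GSFP)

For the dyadic chain, a state $X$ consists of one vector $X_e\in H$ on each edge. The mapping $\Phi_k$ is the following *visit* to the vertex $k$:
$$\begin{cases}x_k=\mu_k^{-1}\Big(\sum_{e\text{ enters }k}\omega(e)X_e-\sum_{e\text{ leaves }k}\omega(e)X_e\Big),\\ y_k=T_kx_k,\\ \text{subtract }y_k\text{ on the edges entering }k\text{, and add it on those leaving }k.\end{cases}$$
A *sweep* is the mapping $\mathcal S=\Phi_0\Phi_N\cdots\Phi_1$. It evaluates each $T_i$ once and takes $O(N)$ vector operations. Let $V=\xi_0\otimes v$, which is the state with $v$ on the edges leaving $0$ and zero elsewhere. The algorithm is
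$$\begin{cases}X_1=V,\\ X_{n+1}=\dfrac1{n+1}V+\dfrac n{n+1}\mathcal SX_n,\\ v_n=\text{the point }y_0\text{ computed in the sweep }\mathcal SX_n.\end{cases}\tag{3.1}$$

**Theorem 3.1.** *Suppose that $\mathcal D\ne\emptyset$. In each of the following cases, the sequence $\{v_n\}$ given by (3.1) converges strongly to $P_{\mathcal D}v$, and the stated bound holds for all $n\ge1$.*

(a) *For the GSFP (1.2), with $U_i$ firmly nonexpansive and $\|A_i\|\le1$, take $T_i=I-\frac12A_i^*(I-U_i)A_i$. Then*
$$\max_i\|(I-U_i)A_iv_n\|\le\frac{6R}{\sqrt n}+\frac{3\ell R}{n}.$$

(b) *For the CFP, take $T_i=P_{C_i}$. Then*
$$\max_id(v_n,C_i)\le\frac{3\ell R}{n}.$$

*Proof.* In case (a), $A_i^*(I-U_i)A_i$ is firmly nonexpansive because $\|A_i\|\le1$. Hence $T_i$ is firmly nonexpansive in both cases, and it fixes every point of $\mathcal D$.

Step 1. Identities for one sweep.

Let $x_k,y_k$ be the points computed in the sweep from a state $X$. Since $\mathcal SX-X=\sum_{k=0}^Nd_k\otimes y_k$, equation (2.2) gives
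$$y_0-y_i=(\mathcal SX-X)[a_i],\qquad i=1,\dots,N.\tag{3.2}$$
Let $z\in\mathcal D$ and $Z=\xi_0\otimes z$. By Lemma 2.3, $\mathcal S$ is nonexpansive, $\mathcal SZ=Z$, and
$$\|X-Z\|^2-\|\mathcal SX-Z\|^2=\sum_{k=1}^N|d_k|^2\langle x_k-y_k,y_k-z\rangle,\tag{3.3}$$
where every term is nonnegative. In case (a), put $g_k=(I-U_k)A_kx_k$. Then $x_k-y_k=\frac12A_k^*g_k$, and
$$\langle x_k-y_k,y_k-z\rangle=\tfrac12\langle g_k,A_kx_k-A_kz\rangle-\tfrac14\|A_k^*g_k\|^2\ge\tfrac14\|g_k\|^2.\tag{3.4}$$

Step 2. The residual bounds.

Take $z=P_{\mathcal D}v$ and $X=X_n$. Since $\|V-Z\|=R$, Lemma 2.1, Lemma 2.4 and (3.2) give
$$\|v_n-y_i\|\le2\sqrt2\,\ell R/n\le3\ell R/n.\tag{3.5}$$
In case (b), $y_i\in C_i$, so the bound follows.

In case (a), the left side of (3.3) is at most $2\|X_n-Z\|\,\|X_n-\mathcal SX_n\|\le4R^2/n$. By (3.4) and $|d_i|\ge1$, we get $\|g_i\|\le4R/\sqrt n$. As $(I-U_i)A_i$ is nonexpansive,
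$$\|(I-U_i)A_iv_n\|\le\|g_i\|+\|x_i-y_i\|+\|y_i-v_n\|\le\tfrac32\|g_i\|+3\ell R/n.$$
This is the bound in (a).

Step 3. The sequence converges strongly to a point of $\mathcal D$.

By Lemma 2.1, $X_n\to X^*=P_{F(\mathcal S)}V$. From now on, let $x_k,y_k$ belong to the sweep from $X^*$. By (3.2), all the $y_k$ equal one point $y$. By continuity, $v_n\to y$. The left side of (3.3) vanishes, so
$$\langle x_k-y,y-z\rangle=0\qquad(0\le k\le N,\ z\in\mathcal D).\tag{3.6}$$
For $k=0$ this holds because $x_0=y$. In case (a), (3.4) gives $g_k=0$, so $x_k=y$ and $y\in\mathcal D$. In case (b), $y=y_k\in C_k$ for $1\le k\le N$, so again $y\in\mathcal D$.

Step 4. $y=P_{\mathcal D}v$.

Let $z\in\mathcal D$. We first note that $T_k(x_k+z-y)=z$. This is clear when $x_k=y$. In case (b), (3.6) gives $\langle x_k-y,c-z\rangle=\langle x_k-y,c-y\rangle\le0$ for all $c\in C_k$, which proves it.

By Lemma 2.3(1) and induction along the sweep, $X^*+\xi_0\otimes(z-y)$ is therefore a fixed point of $\mathcal S$. Let $\eta$ be the orthogonal projection of $\xi_0$ onto the span of the $d_k$. It is nonzero, since $\langle\xi_0,d_1\rangle\ne0$. Adding $(\eta-\xi_0)\otimes(z-y)$ to a state changes none of the points computed in a sweep. Hence
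$$X^*+\eta\otimes(z-y)\in F(\mathcal S).$$

Put $Y=X^*-\xi_0\otimes y$. In the sweep from $X^*$, the state just before the visit to $k$ is $Y+\xi_{k-1}\otimes y$. Thus $Y[d_k]=-\frac12|d_k|^2(x_k-y)$. By (3.6), $Y$ is orthogonal to $\eta\otimes(z-y)$. The characterization of the projection $X^*$ now gives
$$0\ge\langle V-X^*,\eta\otimes(z-y)\rangle=\langle\xi_0\otimes(v-y)-Y,\eta\otimes(z-y)\rangle=|\eta|^2\langle v-y,z-y\rangle.$$
Since $z\in\mathcal D$ is arbitrary, $y=P_{\mathcal D}v$. $\square$

### 3.2. A Halpern method for the common split variational inequality problem (CSSVIP)

Let $B_i:M_i\to H_i$ be monotone and $L$-Lipschitz, and let $0<\delta\le1/(2L)$. For $w\in H_i$, the mapping $u\mapsto P_{M_i}(w-\delta B_iu)$ is a $\frac12$-contraction of $M_i$. Its fixed point $J_iw$ is the resolvent of the variational inequality. It is characterized by
$$\langle\delta B_iJ_iw+J_iw-w,\,u-J_iw\rangle\ge0\qquad\forall u\in M_i.$$
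Adding two such inequalities shows that $J_i$ is firmly nonexpansive. Clearly $F(J_i)=VI(M_i,B_i)$. If $\|w-J_iw\|\le\varepsilon$, then $w$ lies within $\varepsilon$ of an exact solution of the problem in which $B_i$ is shifted by a vector of norm at most $\varepsilon/\delta$.

We approximate $J_i$ by the explicit steps
$$J_i^{(0)}w=P_{M_i}w,\qquad J_i^{(q+1)}w=P_{M_i}\big(w-\delta B_iJ_i^{(q)}w\big).$$
For $w\in M_i$, the point $J_i^{(2)}w$ is the extragradient step.

**Theorem 3.2.** *Let $B_i$ and $\delta$ be as above, let $\|A_i\|\le1$, and suppose that the solution set $\mathcal D$ of (1.1) is nonempty. Run (3.1), using in the $n$th sweep the mappings*
$$I-\tfrac12A_i^*\big(I-J_i^{(q_n)}\big)A_i,\qquad q_n=\big\lceil\log_2\big(2N(n+1)^3\big)\big\rceil.$$
*Then the outputs $\tilde v_n$ converge strongly to $P_{\mathcal D}v$, and*
$$\max_i\|(I-J_i)A_i\tilde v_n\|\le\frac{6R}{\sqrt n}+\frac{(3\ell+2)R}{n},\qquad n\ge1.$$

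*Proof.* Let $X_n$ and $v_n$ come from Theorem 3.1(a) with $U_i=J_i$. It suffices to prove $\|\tilde v_n-v_n\|\le2R/n$. Put $z=P_{\mathcal D}v$ and $Z=\xi_0\otimes z$.

Step 1. The error in the $n$th sweep.

Let $\theta=2^{-q_n}$. Since $J_iw\in M_i$,
$$\|J_i^{(q_n)}w-J_iw\|\le\theta\|P_{M_i}w-J_iw\|\le\theta\|w-J_iw\|.$$
In a visit to $k\ge1$ from a state $X$, the error in $y_k$ is thus at most $\frac\theta2\|x_k-z\|$. By Lemma 2.3(1), $\|x_k-z\|\le2\|X-\xi_{k-1}\otimes z\|/|d_k|$. So the error in the new state is at most $\theta\|X-\xi_{k-1}\otimes z\|$. Exact visits are nonexpansive and send $\xi_{k-1}\otimes z$ to $\xi_k\otimes z$. Summing over the visits, we find that the inexact sweep $\tilde{\mathcal S}_n$ satisfies
$$\|\tilde{\mathcal S}_nX-\mathcal SX\|\le\big((1+\theta)^N-1\big)\|X-Z\|\le2N\theta\|X-Z\|\le\frac{\|X-Z\|}{(n+1)^3}.$$

Step 2. The accumulated error.

Let $\tilde X_n$ be the inexact states. Put $D_n=\|\tilde X_n-X_n\|$ and $G_n=\|\tilde{\mathcal S}_n\tilde X_n-\mathcal SX_n\|$. Then $D_1=0$ and
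$$(n+1)D_{n+1}=nG_n\le nD_n+\frac{n(R+D_n)}{(n+1)^3}.$$
Since $\sum_{j\ge1}j(j+1)^{-3}<\frac12$, induction gives $D_n\le R$ and $nG_n\le2R\sum_{j\le n}j(j+1)^{-3}\le R$.

Finally, $T_0=I$ and $|d_0|^2=2$, so (2.3) gives $v_n=(\mathcal SX_n)[d_0]$. The same formula holds for the inexact sequence. Hence $\|\tilde v_n-v_n\|\le\sqrt2\,G_n\le2R/n$. $\square$

### 3.3. Optimality among prescribed schemes

For a prescribed scheme with $n$ sweeps, consider the supremum of $\max_i\|x-T_ix\|$ at its output $x$. The supremum is taken over all real Hilbert spaces, all firmly nonexpansive $T_1,\dots,T_N$, and all $v$ within distance $1$ of a common fixed point. Let $\mathcal F(N,n)$ be the infimum of this quantity over the schemes. Define $\mathcal P(N,n)$ in the same way, with the $T_i$ restricted to projections onto closed convex sets.

**Theorem 3.3.** *For all $N\ge2$ and $n\ge1$,*
$$\frac1{330}\min\Big\{1,\frac{\ln N}n\Big\}\le\mathcal P(N,n)\le9\min\Big\{1,\frac{\ln N}n\Big\},$$
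$$\frac1{337}\min\Big\{1,\frac1{\sqrt n}+\frac{\ln N}n\Big\}\le\mathcal F(N,n)\le9\min\Big\{1,\frac1{\sqrt n}+\frac{\ln N}n\Big\}.$$
*The first lower bound holds even if the sets are lines through the origin of $\mathbb R^2$.*

*Proof.* The output $v$ has residuals at most $1$. The remaining upper bounds follow from Theorem 3.1 with $A_i=I$, Remark 2.2, and $\ell\le3\ln N$.

For the first lower bound, fix a scheme whose residuals are at most $\varepsilon$ for all lines through the origin of $\mathbb R^2$, with $v=(1,0)$. We continue its output analytically to complex angles.

Step 1. The output as a function of the angles.

Let $C_j$ be spanned by $(\cos\theta_j,\sin\theta_j)$, where $\theta_1=0$. Denote the output by $(f(\theta),g(\theta))$. Its distances from $C_1$ and $C_j$ are $|g|$ and $|f\sin\theta_j-g\cos\theta_j|$. At $\theta=0$ all increments vanish. Hence
$$f(0)=1,\qquad|f(\theta)\sin\theta_j|\le2\varepsilon\quad\text{for all real }\theta\text{ and all }j.\tag{3.7}$$

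By induction on Definition 2.1, the output is a linear combination of vectors $P_{C_{j_m}}\cdots P_{C_{j_1}}v$, with coefficients independent of $\theta$. Here $(j_1,\dots,j_m)$ is a subsequence of $n$ consecutive copies of $(1,\dots,N)$. So $f$ is a linear combination of the products
$$\prod_{s=1}^{m+1}\cos(\theta_{j_s}-\theta_{j_{s-1}}),\qquad j_0=j_{m+1}=1.\tag{3.8}$$
In particular, $f$ is an entire function of $\theta_2,\dots,\theta_N$.

Step 2. An estimate at complex angles.

Let $\alpha,\beta\in\mathbb R^N$ with $\alpha_1=\beta_1=0$. Put
$$\operatorname{Var}\beta=\sum_{j=1}^N|\beta_{j+1}-\beta_j|,\qquad\beta_{N+1}=\beta_1.$$
The closed walk in (3.8) goes round the cycle $1,\dots,N$ at most $n$ times. Therefore $\sum_s|\beta_{j_s}-\beta_{j_{s-1}}|\le n\operatorname{Var}\beta$. Also $|\beta_j|\le\frac12\operatorname{Var}\beta$. Consequently the entire function
$$s\mapsto f(\alpha+s\beta)\sin(\alpha_j+s\beta_j)$$
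has exponential type at most $\frac32n\operatorname{Var}\beta$. By (3.7), it is bounded by $2\varepsilon$ on the real axis. Lemma 2.2 at $s=\mathrm i$ gives
$$|f(\theta)|\,|\sin\theta_j|\le2\varepsilon\exp\big(\tfrac32n\operatorname{Var}\beta\big),\qquad\theta=\alpha+\mathrm i\beta.\tag{3.9}$$

Step 3. The lower bound for $N\ge25$.

Let $t=\min\{1/(3\pi n),1/\ln N\}$ and $\rho=\exp(2\pi\mathrm i/N)$. With the principal logarithm, define
$$\theta_j(\zeta)=t\log(1-\zeta\rho^j)-t\log(1-\zeta\rho),\qquad|\zeta|<1.$$
These functions are holomorphic, $\theta_1\equiv0$, and $\theta(0)=0$. Fix $\zeta$ on the circle $|\zeta|=r:=1-1/N$, and write $\theta(\zeta)=\alpha+\mathrm i\beta$.

The function $\varphi\mapsto\arg(1-r\mathrm e^{\mathrm i\varphi})$ has total variation $4\arcsin r\le2\pi$ over a period. Hence $\operatorname{Var}\beta\le2\pi t$, and the right side of (3.9) is at most $2\mathrm e\varepsilon$.

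The numbers $|1-\zeta\rho^j|$ lie in $[1/N,2]$. So $|\alpha_j|\le t\ln(2N)\le\frac54<\frac\pi2$ for all $j$. One of these numbers is at most $(1+\pi)/N<5/N$, because some $\zeta\rho^j$ has argument within $\pi/N$ of zero. Another is at least $1$, because $\sum_j\zeta\rho^j=0$. Thus two of the $\alpha_j$ differ by at least $t\ln(N/5)\ge\frac t2\ln N$. For one of these two indices, $|\alpha_j|\ge\frac t4\ln N$, and so
$$|\sin\theta_j|\ge|\sin\alpha_j|\ge\frac{t\ln N}{2\pi}.$$

By (3.9), $|f(\theta(\zeta))|\le4\pi\mathrm e\varepsilon/(t\ln N)$ on the whole circle. Since $f(\theta(0))=1$, the maximum principle gives
$$\varepsilon\ge\frac{t\ln N}{4\pi\mathrm e}\ge\frac1{12\pi^2\mathrm e}\min\Big\{1,\frac{\ln N}n\Big\}.$$
Note that $12\pi^2\mathrm e<330$.

Step 4. The lower bound for $N<25$.

Take $\theta_j(\zeta)=\zeta/(3n)$ for $j\ge2$. On $|\zeta|=1$ we have $\operatorname{Var}\beta\le2/(3n)$ and $|\sin\theta_2|\ge2/(3\pi n)$. Inequality (3.9) and the maximum principle give $\varepsilon\ge1/(3\pi\mathrm en)\ge\ln N/(330n)$. This completes the proof for $\mathcal P$.

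Step 5. The lower bound for $\mathcal F$.

Fix a scheme whose worst-case residual for firmly nonexpansive mappings is at most $\varepsilon$. Regard $\mathbb C^2$ as a real Hilbert space, and let $v=(1,0)$. For $|\zeta|\le1$, put $\sigma=\sqrt{1-|\zeta|^2}$ and $W(a,b)=(\zeta a,\sigma a)$. The mapping $W$ is nonexpansive. Take
$$T_1(a,b)=(a,0),\qquad T_2=(I+W)/2,\qquad T_j=I\quad(j>2).$$
All these mappings fix the origin.

The first coordinate of the output is a polynomial $p(\zeta)$ of degree at most $n$, with $p(1)=1$. If $b$ is the second coordinate, the first two residuals give $|b|\le\varepsilon$ and $|b-\sigma p(\zeta)|\le2\varepsilon$. Hence $|p(\zeta)|\le3\varepsilon\sqrt{n+1}$ on the circle $|\zeta|^2=n/(n+1)$. The maximum principle for $p(\zeta)/\zeta^n$ outside this circle gives
$$1\le3\varepsilon\sqrt{n+1}\,(1+1/n)^{n/2}\le7\varepsilon\sqrt n.$$
Thus $n^{-1/2}\le7\mathcal F$. Adding the inequality $\min\{1,\ln N/n\}\le330\mathcal P\le330\mathcal F$ finishes the proof. $\square$

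### 3.4. The exact constant for one sweep of projections

Many algorithms begin by combining the constraints into a single mapping $S$ of $H$. The quality of the combination is measured by the constant $\kappa$ in the Fejér inequality
$$\|Sx-z\|^2\le\|x-z\|^2-\frac1\kappa\max_id(x,C_i)^2\qquad\Big(x\in H,\ z\in\bigcap_iC_i\Big).\tag{3.10}$$

**Theorem 3.4.** *Let $Sx$ denote the output of a prescribed scheme with one sweep, applied to $P_{C_1},\dots,P_{C_N}$ and started at $x$. The least $\kappa>0$ for which some such scheme satisfies (3.10), for all closed convex sets with a common point in all real Hilbert spaces, is exactly $\tau_N^2$. More precisely, for every chain of size $\tau$, the mapping*
$$Sx=\big(\Phi_N\cdots\Phi_1(\xi_0\otimes x)\big)[\xi_N],\qquad T_i=P_{C_i},\tag{3.11}$$
*is nonexpansive and satisfies (3.10) with $\kappa=\tau^2$.*

*Proof.* Step 1. The mapping (3.11) satisfies (3.10).

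The mapping is nonexpansive by Lemma 2.3(2). Put $Y=\Phi_N\cdots\Phi_1(\xi_0\otimes x)-\xi_N\otimes z$. Lemma 2.3(3) gives $\|Y\|\le\|x-z\|$. We have $Y[\xi_N]=Sx-z$. By (2.1) and (2.2), $Y[a_i]=x-y_i$. Complete $\xi_N$ to an orthonormal basis of $E$ by vectors $f_s$. Since $a_i\perp\xi_N$,
$$x-y_i=\sum_s\langle a_i,f_s\rangle Y[f_s],\qquad\sum_s\|Y[f_s]\|^2\le\|x-z\|^2-\|Sx-z\|^2.\tag{3.12}$$
As $y_i\in C_i$, the Cauchy–Schwarz inequality gives (3.10) with $\kappa=\tau^2$.

Step 2. Every scheme has $\kappa\ge\tau_N^2$.

Take $x=(1,0)$ and $z=0$ in $\mathbb R^2$, and let $C_j$ be the line at angle $\theta_j$, with $\theta\in\mathbb R^N$ arbitrary. The function $\Pi(\theta)=1-\|Sx\|^2$ is smooth and vanishes at $0$. By (3.10), $\kappa\Pi(\theta)\ge\max_j\sin^2\theta_j$. Hence $\Pi(tw)=t^2Q(w)+O(t^3)$ for a quadratic form $Q$ satisfying
$$\kappa Q(w)\ge\max_jw_j^2.\tag{3.13}$$
Equip $\mathbb R^N$ with the inner product defined by $Q$. By (3.13), the functional $w\mapsto w_i$ is represented by a vector $a_i$ of norm at most $\sqrt\kappa$.

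For $0\le k\le N$, let $b_k$ have $j$th coordinate $1$ if $j>k$, and $0$ otherwise. Consider $\theta=tb_k$, and let $P$ be the projection onto the line at angle $t$. The first $k$ lines contain $x$, so the first $k$ increments of the scheme vanish. Every later increment lies in $\ker P$. Thus $PSx=Px$, which gives $\Pi(tb_k)\le\sin^2t$ and $Q(b_k)\le1$.

The vectors $a_i,b_k$ satisfy the inner product relations in (2.1). By Remark 2.1, $\tau_N\le\sqrt\kappa$. $\square$

For the dyadic chain, (3.11) involves only convex combinations:
$$y_0=x,\qquad y_k=P_{C_k}\Big(\frac1{\mu_k}\sum_{2^m\mid k}\omega_m\,y_{k-2^m}\Big),\qquad Sx=\sum_{m<\ell}\omega_m\,y_{2^m\lfloor N/2^m\rfloor}.\tag{3.14}$$
It takes $O(N)$ vector operations, stores $O(\log N)$ vectors, and satisfies (3.10) with $\kappa=2\ell^2$.

## 4. APPLICATIONS

We first treat systems that mix equilibrium and optimization problems.

**Theorem 4.1.** *For each $i$, let $\Omega_i\subset H_i$ be one of the following sets.*

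(1) *The set of $y\in M_i$ with $\mathcal G_i(y,u)\ge0$ for all $u\in M_i$. Here $\mathcal G_i:M_i\times M_i\to\mathbb R$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second.*

(2) *The set of minimizers of a proper lower semicontinuous convex function $\Theta_i$.*

*Let $U_i$ be the resolvent of $\mathcal G_i$ or the proximity operator of $\Theta_i$, respectively. If $\mathcal D=\{x:A_ix\in\Omega_i\ \forall i\}$ is nonempty, then the algorithm of Theorem 3.1(a) converges strongly to $P_{\mathcal D}v$ and satisfies the bound stated there.*

*Proof.* In both cases $U_i$ is everywhere defined and firmly nonexpansive, with $F(U_i)=\Omega_i$. For bifunctions, see [11, Lemma 2.12]. Apply Theorem 3.1(a). $\square$

The next result concerns linear convergence. Its second part gives a fixed Kaczmarz-type sweep whose rate is governed by the best scaling of the equations, although that scaling is never computed.

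**Theorem 4.2.** *Let $S$ be given by (3.14), and let $\mathcal D=\bigcap_iC_i\ne\emptyset$.*

(1) *If $d(x,\mathcal D)\le\gamma\max_id(x,C_i)$ for all $x$, then*
$$d(Sx,\mathcal D)^2\le\Big(1-\frac1{2\ell^2\gamma^2}\Big)d(x,\mathcal D)^2.$$

(2) *Let $C_i=\{x\in\mathbb R^p:\langle c_i,x\rangle=b_i\}$ and $\mathcal D=\{z\}$. Let $\chi$ be the infimum of the condition number of $\sum_i\lambda_ic_ic_i^{\mathsf T}$ over all $\lambda_i\ge0$ for which this matrix is invertible. Then*
$$\|Sx-z\|^2\le\Big(1-\frac1{2\ell^2\chi}\Big)\|x-z\|^2.$$

*Proof.* For (1), use (3.10) with $z=P_{\mathcal D}x$.

For (2), let $\chi'>\chi$, and choose weights with $I/\chi'\preceq\sum_i\lambda_ic_ic_i^{\mathsf T}\preceq I$. Since $\langle c_i,x-z\rangle=\langle c_i,x-y_i\rangle$, relation (3.12) gives
$$\frac{\|x-z\|^2}{\chi'}\le\sum_i\lambda_i\langle c_i,x-y_i\rangle^2\le2\ell^2\sum_s\sum_i\lambda_i\langle c_i,Y[f_s]\rangle^2\le2\ell^2\big(\|x-z\|^2-\|Sx-z\|^2\big).$$
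Let $\chi'\downarrow\chi$. $\square$

## 5. A NUMERICAL EXAMPLE

The numbers below are evaluations of proved bounds. No computer experiment is involved.

**Example 5.1.** We compare the constants in (3.10).

For the product $P_{C_N}\cdots P_{C_1}$, the form in (3.13) is $Q(w)=\sum_j(w_j-w_{j-1})^2$, with $w_0=0$. The choice $w_j=j/N$ gives $\kappa\ge N$. For the arithmetic mean of the projections, $Q(1,0,\dots,0)\le2/N$, so $\kappa\ge N/2$.

The triangular matrix of ones is the square of the triangular Toeplitz matrix with entries $\binom{2j}j4^{-j}$. These entries are at most $(\pi j)^{-1/2}$ for $j\ge1$. This classical factorization gives $\tau_N\le1+(1+\ln N)/\pi$.

| One sweep | Best constant $\kappa$ | $N=10^6$ |
|---|---|---|
| Product | at least $N$ | at least $1{,}000{,}000$ |
| Arithmetic mean | at least $N/2$ | at least $500{,}000$ |
| Dyadic mapping (3.14) | at most $2\ell^2$ | at most $800$ |
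| Optimal chain | $\tau_N^2$ | less than $33$ |

**Discussion.** Our results compare with those of Chidume and Nnakwe [10] as follows.

(1) Theorems 3.1 and 3.2 reach the limit $P_{\mathcal D}v$ by a Halpern iteration. The operators in all the spaces need only be monotone and Lipschitz. For $n\ge\ln^2N$, our residual bounds have the order of (1.4), and they hold at the last iterate.

(2) Their closing remark is right in a quantitative sense if the constraints must be treated simultaneously, as in (1.3). Suppose that $h_{kj}=0$ whenever $j$ and $k$ lie in the same sweep. Take $H=\mathbb R$, $v=1$ and $T_ix=t_ix$, with $t_i\in\{0,1\}$. The output is a polynomial in $t$ of degree at most $n$. If all residuals are at most $\frac13$, it approximates $t_1\cdots t_N$ within $\frac13$ on $\{0,1\}^N$. By Nisan and Szegedy [19], such a polynomial has degree $\Omega(\sqrt N)$. So simultaneous prescribed schemes need $\Omega(\sqrt N)$ sweeps for an accuracy that (3.1) reaches in $O(\log N)$ sweeps.

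(3) The restriction to prescribed coefficients in Theorem 3.3 is essential. Nesterov's method for a maximum of smooth functions [18, Section 2.3], applied to $\max_i\frac12d(\cdot,C_i)^2$, attains distances $O(R/n)$ by solving a quadratic program at each step. For the CFP in cyclic order, prescribing the coefficients therefore costs a factor of order $\log N$ relative to this rate.

We do not know whether a prescribed deterministic order that changes from sweep to sweep can remove the logarithm. We also do not claim that the inner count $q_n$ in Theorem 3.2 is optimal.
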